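\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\bO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\hb}{\overline{h}}
\newcommand{\one}{\mathbf{1}}
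\newcommand{\Tobs}{T_{\mathrm{obs}}}
\newcommand{\Tun}{T_{\mathrm{unobs}}}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\title{Online Learning in Stackelberg Games\\with a Follower Who Sees the Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a cooperative Stackelberg game with a $d$-dimensional linear reward, a follower who knows the mean reward parameter raises the leader's sample complexity from polynomial to $(1/\eps)^{\Theta(d)}$. We ask what happens if the follower also sees the noise. That is, the parameter is redrawn in every round from an unknown distribution, and the follower best-responds to its realization. We show that this costs the leader a second exponential. For large $d$ and $1/d\le\eps\le10^{-5}$, the worst-case sample complexity is $\exp((1/\eps)^{\Theta(d)})$ when the leader observes only rewards. It is at least $\exp((1/\eps)^{\Omega(d/\log d)})$ even when rewards and responses are both observed without error and best responses are unique. In fixed dimension, the exponent of the regret is at least $1-2^{-\Omega(d)}$. The hard instances spread an unbiased equality test for polynomials over many scales of the parameter space. A bound on the density of the parameter rules them out and restores a singly exponential rate.
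\end{abstract}

\section{Introduction}

A learner that works with a better-informed partner sees the outcome of its actions only after the partner has compensated for them. \citet{zhao2023} quantified this effect in repeated cooperative Stackelberg games with an omniscient follower and named it the \emph{curse of expertise}. Their follower knows the expected reward, but knows nothing about the fluctuation of the reward in the current round. In this paper, we ask how much worse the curse becomes when the follower knows the fluctuation too.

As an illustration, suppose that a robot packs a toolbox for a technician, who then picks the best tool for the job at hand. The technician knows more than which tools are good on average, because she is looking at today's job. The robot sees which tool was taken and how well the job went. It must learn the best toolbox for an unknown distribution of jobs.

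Formally, the players share the reward $\theta_t\cdot\phi(a_t,b_t)$ in round $t$, where $a_t$ is the leader's action, $b_t$ is the follower's response and $\phi$ is a known feature map into $\R^d$. The \emph{states} $\theta_t$ are i.i.d.\ with an unknown law $\mu$ of mean $\theta^\star$. Consider three followers. Against each, the leader aims for average regret $\eps$ relative to her best action against that same follower.
\begin{enumerate}
\item \textbf{An obedient follower} lets the leader choose $b_t$. This is a linear bandit, and $\widetilde\bO(d^2/\eps^2)$ rounds suffice \citep{abbasi2011}.
\item \textbf{A follower who knows the mean} best-responds to $\theta^\star$, so that $(\theta_t-\theta^\star)\cdot\phi(a_t,b_t)$ is centered noise. This is the follower of \citet{zhao2023}. The worst-case regret lies between $T^{(d-4)/(d-2)}$ and $T^{(d+1)/(d+2)}$, and the sample complexity is $(1/\eps)^{\Theta(d)}$.
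\item \textbf{A follower who sees the noise} best-responds to $\theta_t$. This is the case we study.
\end{enumerate}

There is good reason to expect the third case to resemble the second. The leader's expected reward is linear in $\mu$. If the states lay on a grid of mesh $\eps$, she would face a linear bandit of dimension $(1/\eps)^{\bO(d)}$, and rounding the states to such a grid changes every expected reward by only $\bO(\eps)$. We show that this expectation is wrong by an entire exponential.

\subsection{Main results}

Our main result gives the leader perfect observations of the reward and of the response.

\begin{theorem}[Observed responses, informal]
There are linear games in which reaching a fixed constant average regret takes $2^{2^{\Omega(d/\log d)}}$ rounds. For fixed large $d$, the worst-case regret is $\Omega(T^{1-2^{-cd}})$ for an absolute constant $c>0$.
\end{theorem}

Thus the regret exponent, which was at distance $\Theta(1/d)$ from one, becomes exponentially close to one. A covering argument shows that $2^{2^{\bO(d)}}$ rounds always suffice at constant accuracy. When the responses are hidden, we match that argument in both $d$ and $\eps$.

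\begin{theorem}[Unobserved responses, informal]
If the leader observes only rewards, the worst-case sample complexity is $\exp((1/\eps)^{\Theta(d)})$ for $1/d\le\eps\le10^{-5}$.
\end{theorem}

The hard distributions are highly concentrated, and this is necessary.

\begin{theorem}[Diffuse states, informal]
If $\mu$ has density at most $\kappa$ with respect to a known probability measure, then $(\kappa/\eps)^{\bO(d)}$ rounds suffice, even without observing the responses.
\end{theorem}

\subsection{Related work}

\paragraph{Cooperative Stackelberg games.}
The closest work is \citet{zhao2023}, whose model corresponds to a point mass $\mu$. Their lower bound embeds the ReLU bandit of \citet{dong2021} and hides the best action in one of exponentially many spherical caps. By their upper bound, no construction with a fixed parameter can force more than $(1/\eps)^{\bO(d)}$ rounds. \citet{kao2022} treat tabular games in which both players learn.

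\paragraph{Random types and random parameters.}
Our game is a Bayesian Stackelberg game with common interests and $d$-dimensional types. With $K$ known types, regret $\widetilde\bO(\mathrm{poly}(K)\sqrt T)$ is obtained by reduction to linear bandits \citep{bernasconi2023,personnat2025}, in a line of work that goes back to \citet{balcan2015}. We show that $K$ cannot be replaced by an $\eps$-covering number of the type space, although our leader's reward is Lipschitz in the type. \citet{bollini2026} prove an impossibility result for general-sum games with unknown types. It relies on discontinuities of the leader's utility, which common interests exclude. Random parameters in single-agent linear bandits are studied by \citet{ezer2026}.

\paragraph{Misspecified linear bandits.}
\citet{du2020} and \citet{lattimore2020a} showed that a small misspecification can make a linear bandit exponentially hard. This explains why the rounding argument above gives no algorithm. It does not give a lower bound for our problem, because those constructions choose the misspecification freely. Our model is exactly specified: the rounding error must come from actual states, and it shrinks as the grid is refined. The leader also sees the responses.

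\paragraph{Tools.}
We use polynomial fingerprints \citep{schwartz1980}, treat one variable at a time as in the sum-check protocol \citep{lund1992}, and remove bias by a randomized telescoping sum as in \citet{rhee2015}. The responses are concealed with the basic two-server private information retrieval scheme of \citet{chor1998}. The upper bounds use standard ideas, namely covering of convex sets \citep{bronshtein1976} and regularized optimal design \citep{kiefer1960,camilleri2021}.

\section{Formulation}

A \emph{game in dimension $d$} consists of action sets $\cA$ and $\cB$, a feature map $\phi:\cA\times\cB\to\B^d$ for which every set $\phi(a,\cB)$ is closed, and a compact set of states $\Theta\subseteq\B^d$. We require $0\le\theta\cdot\phi(a,b)\le1$ for all $\theta\in\Theta$ and all $a,b$. The leader knows the game, but not the probability measure $\mu$ on $\Theta$.

In round $t$, the leader chooses $a_t$, and a state $\theta_t\sim\mu$ is drawn independently of $a_t$ and the past. The follower sees both and plays $b_t\in\argmax_{b}\theta_t\cdot\phi(a_t,b)$. The reward is
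\[
r_t=\theta_t\cdot\phi(a_t,b_t)+z_t,
\]
where $z_t$ is independent, centered and $1$-sub-Gaussian. The leader sees $(b_t,r_t)$ if responses are \emph{observed}, and only $r_t$ if they are \emph{unobserved}. Our lower bounds take $z_t=0$. They therefore persist under any fixed law of additional observation noise, which the leader could simulate herself.

Let $\hb_\theta(a)=\max_b\theta\cdot\phi(a,b)$, which is $1$-Lipschitz in $\theta$, and let $\hb_\mu(a)=\int\hb_\theta(a)\,d\mu(\theta)$. The regret is
\[
\cR(T)=T\sup_{a\in\cA}\hb_\mu(a)-\E\sum_{t=1}^T\hb_\mu(a_t).
\]
The sample complexity of a game is the least $T\ge1$ for which some algorithm has $\cR(T)\le\eps T$ for every $\mu$. Its suprema over games in dimension $d$ under the two kinds of feedback are $\Tobs(d,\eps)\le\Tun(d,\eps)$. Both are nondecreasing in $d$, since vectors can be padded with zeros.

\paragraph{Notations.}
We write $\B^d$ for the Euclidean unit ball, $\delta_o$ for the point mass at $o$, $\F_q$ for the field with $q$ elements, and $[n]=\{1,\dots,n\}$. For binary vectors, $\langle\cdot,\cdot\rangle$ is the inner product modulo two. The letters $c$ and $C$ denote positive absolute constants whose values may change. We make no attempt to optimize constants.

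\section{Observed responses: A second curse of expertise}\label{sec:obs}

\subsection{A doubly exponential lower bound}

\begin{theorem}\label{thm:obs}
Let $n\ge1$ and $m\ge40n$ be integers, and let $q\ge12n$ be a power of two. There is a game in dimension $2m+5$, with finite $\cA,\cB,\Theta$ and unique best responses, with the following property. For every $T\le q^{2^n}/4$ and every algorithm that observes responses and noiseless rewards, some $\mu$ gives
\[
\cR(T)\ge\frac{q^{-20n/m}}{3000}\,T .
\]
\end{theorem}

\begin{corollary}\label{cor:obs}
The following hold for all sufficiently large $d$.
\begin{enumerate}
\item[(i)] If $1/d\le\eps\le10^{-5}$, then $\Tobs(d,\eps)\ge\exp\big((1/\eps)^{cd/\log d}\big)$.
\item[(ii)] If $\eps\le1/d$, then $\Tobs(d,\eps)\ge(1/\eps)^{2^{cd}}$.
\item[(iii)] For every $T$, some game in dimension $d$ has minimax regret at least $c\,d^{-1/2}\,T^{1-2^{-cd}}$ with observed responses.
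\end{enumerate}
\end{corollary}

The proofs are in Appendix~\ref{app:obs}. Here we describe the instance. It has $N=q^{2^n}$ leader actions, one of which is good, and playing any other action reveals almost nothing about which one that is. The construction is organized in \emph{levels} $s=0,1,2,\dots$, with parameters
\begin{equation}\label{eq:params}
Q_s=q^{2^s},\qquad \tau=\frac{20n}{m}\le\frac12,\qquad M_s=\lceil3Q_s^{\tau}\rceil,\qquad \lambda_s=\frac1{M_s}.
\end{equation}

\paragraph{An equality test spread over levels.}
The first ingredient expands an almost exact $N\times N$ identity matrix into parity tests. The size of level $s$ grows polynomially in $Q_s$, and its total weight decays polynomially in $Q_s$.

\begin{lemma}\label{lem:eq}
Let $q\ge12n$ be a power of two. There are a set $\cP$ of size $N=q^{2^n}$ and a finite set $\cJ$ of tests, where test $j$ has a level $s(j)$, a weight $c_j>0$ and maps $\alpha_j,\beta_j:\cP\to\F_2^{\ell_j}$, such that:
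\begin{enumerate}
\item[(a)] $G(P,P'):=\sum_jc_j(-1)^{\langle\alpha_j(P),\beta_j(P')\rangle}$ equals $1$ if $P=P'$, and lies in $[0,1/N]$ otherwise;
\item[(b)] $\sum_{j:s(j)=s}c_j\le\one\{s=0\}+q/(6Q_s)$ for every $s$;
\item[(c)] $\sum_{j:s(j)=s}2^{\ell_j}\le Q_s^{9n}$ for every $s$;
\item[(d)] the last coordinate of $\alpha_j(P)$ is always $1$.
\end{enumerate}
\end{lemma}

\paragraph{Items in Euclidean space.}
The second ingredient lets a linear reward single out any one of $Q_s^{9n}$ items with a margin of order $\lambda_s$.

\begin{lemma}\label{lem:place}
Let $q\ge4$, and let $\cI$ be a finite set of items, each with a level $s(i)$, containing at most $Q_s^{9n}$ items of level $s$. There are vectors $\psi_i,w_i(g)\in\R^{m+2}$, defined for $i\in\cI$ and $0<g\le3\lambda_{s(i)}$, with $\|\psi_i\|^2\le3$, $\|w_i(g)\|^2\le6$, and
\[
w_i(g)\cdot\psi_i=g,\qquad -4\le w_i(g)\cdot\psi_{i'}<0\quad\text{for all }i'\ne i .
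\]
\end{lemma}

A test of level $s$ can thus move the reward by $\lambda_s$. To give it a weight proportional to $c_j$, we run it with probability
\begin{equation}\label{eq:p}
p_j=\gamma c_jM_{s(j)},\qquad\text{where}\quad \gamma^{-1}=\sum_jc_jM_{s(j)} .
\end{equation}
The weights decay faster than the margins, so $\gamma$ is of order $q^{-\tau}$ however many levels are used.

\begin{example}\label{ex:obs}
Let $\cI=\{(j,\zeta):j\in\cJ,\ \zeta\in\F_2^{\ell_j}\}$, give $(j,\zeta)$ the level $s(j)$, and apply Lemma~\ref{lem:place}. Set $\cA=\cP$ and $\cB=\{\bot\}\cup(\{1,2\}\times\cI)$. Say that $P$ \emph{offers} the item $(j,\zeta)$ if $\langle\alpha_j(P),\zeta\rangle=1$. In $\R^{m+2}\times\R^{m+2}\times\R$, define
\[
\phi(P,\bot)=\tfrac12(0,0,1),\qquad \phi(P,(1,i))=\tfrac12(\psi_i,0,1),\qquad \phi(P,(2,i))=\tfrac12(0,\psi_i,1)
\]
for items $i$ that $P$ offers, and $\phi(P,(1,i))=\phi(P,(2,i))=0$ for all other items.

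For $P'\in\cP$, the law $\mu_{P'}$ is generated as follows. Draw $j$ with probability $p_j$, and let $s=s(j)$. Draw $\zeta\in\F_2^{\ell_j}$, $e\in\{0,1\}$ and $U\in\{0,\dots,M_s-1\}$ uniformly and independently. Put
\begin{align*}
\zeta'&=\zeta+\beta_j(P')+(0,\dots,0,e),\\
\theta&=\tfrac17\Big(w_{(j,\zeta)}\big((2+e)\lambda_s\big),\ w_{(j,\zeta')}\big((1+e)\lambda_s\big),\ 4+(U+1-e)\lambda_s\Big).
\end{align*}
Let $\Theta$ be the union of the supports of these laws.
\end{example}

In each state the follower has a first choice $(j,\zeta)$, a second choice $(j,\zeta')$ and a default $\bot$. The two choices together encode $\beta_j(P')$, but each alone is uniform, and the leader sees at most one of them. The bit $e$ makes the whole law of the response independent of $P'$. The outcome of test $j$ shows only in the reward of the default action, which does not name $j$. Finally, $U$ makes all levels perturb the law of that reward in the same direction. If $L_s^k$ denotes the law of $(4+(U+k)\lambda_s)/14$, then
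\begin{equation}\label{eq:dither}
L_s^1-L_s^0=\lambda_s\,(\delta_{5/14}-\delta_{4/14}).
\end{equation}
As a result, everything the leader sees depends on $P'$ only through the number $G(P,P')$.

\subsection{A doubly exponential upper bound}

An action matters only through the set $\phi(a,\cB)$ of features that it leaves to the follower. Covering these sets shows that there is no third exponential.

\begin{theorem}\label{thm:upper}
In every game in dimension $d$ and for every $\eta\in(0,1]$, a leader who observes only rewards can achieve
\[
\cR(T)\le2\eta T+C\sqrt{2^{(3/\eta)^d}\,T}.
\]
In particular, $\Tun(d,\eps)\le C\eps^{-2}\,2^{(12/\eps)^d}$ for $\eps\in(0,1]$.
\end{theorem}

For each fixed $\eps\le10^{-5}$, we conclude that $\log\log\Tobs(d,\eps)$ lies between $\Omega(d/\log d)$ and $\bO(d)$.

\section{Unobserved responses: Matching bounds}\label{sec:unobs}

When the responses are hidden, the tests need not be parities. We can then use polynomials of higher degree, which raises the number of actions from $q^{2^n}$ to $q^{n^n}$.

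\begin{theorem}\label{thm:unobs}
Let $n\ge2$ and $m\ge40n$ be integers, and let $q\ge12n^2$ be a power of two. There is a finite game in dimension $m+3$ with the following property. For every $T\le q^{n^n}/4$ and every algorithm that observes only noiseless rewards, some $\mu$ gives $\cR(T)\ge q^{-20n/m}\,T/3000$.
\end{theorem}

\begin{corollary}\label{cor:unobs}
For all sufficiently large $d$ and $1/d\le\eps\le10^{-5}$,
\[
\exp\big((1/\eps)^{cd}\big)\le\Tun(d,\eps)\le\exp\big((1/\eps)^{Cd}\big).
\]
For $\eps\le1/d$, we have $\Tun(d,\eps)\ge(1/\eps)^{d^{cd}}$.
\end{corollary}

The proofs are in Appendix~\ref{app:unobs}. In the first range, showing the noise to the follower exponentiates the sample complexity $(1/\eps)^{\Theta(d)}$ of \citet{zhao2023}. Up to the constant in the top exponent, the leader can do no better than to treat all distinguishable feature sets as unrelated arms.

\section{Beyond the worst case: Diffuse states}\label{sec:diffuse}

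The linearity of $\hb_\mu$ in $\mu$ becomes useful once the candidate laws have controlled densities with respect to a common measure.

\begin{proposition}\label{prop:diffuse}
Let $\nu$ be a known probability measure on $\Theta$, and suppose that $\|d\mu/d\nu\|_{L^2(\nu)}\le\kappa$ for a known $\kappa\ge1$. For $\eps\in(0,1]$ and every $T\ge(C\kappa/\eps)^{3d+3}$, a leader who observes only rewards can achieve $\cR(T)\le\eps T$.
\end{proposition}

The algorithm regards each action $a$ as the vector $\theta\mapsto\hb_\theta(a)$ in $L^2(\nu)$. It explores according to a regularized optimal design, estimates all expected rewards linearly, and commits to the best estimate. Details are in Appendix~\ref{app:diffuse}.

\begin{remark}
Suppose that the state is an arbitrary random vector plus an independent perturbation, uniform on a ball of radius $\sigma$, and that the sum stays in $\Theta$. Taking $\nu$ uniform on $\Theta$ gives $\kappa^2\le\sigma^{-d}$. For constant $\eps$ and $\sigma$, it follows that $\exp(\bO(d^2))$ rounds suffice.
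\end{remark}

\section{Conclusions}

A follower who knows the mean of a linear reward costs the leader one exponential in the dimension. We have shown that a follower who knows its realization costs two, even if the leader observes the responses and rewards exactly.

Two gaps remain. We do not know whether the factor $\log d$ in Corollary~\ref{cor:obs}(i) can be removed, as it can for unobserved responses. Our bounds also do not match when $d$ is fixed and $T\to\infty$. There the worst-case regret lies between the orders $T^{1-2^{-cd}}$ and $T(\log T)^{-1/d}$, and it is open whether every dimension admits a bound $\bO(T^{1-c_d})$ with $c_d>0$.

\appendix

\section{Proofs in Section~\ref{sec:obs}}\label{app:obs}

Fix a tower of fields $F_0\subset F_1\subset\cdots$ with $|F_s|=Q_s$. Each is a quadratic extension of the previous one. We use the Schwartz--Zippel lemma \citep{schwartz1980}: a nonzero polynomial of total degree at most $k$ over a finite field $F$ vanishes at a uniformly random point with probability at most $k/|F|$.

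\subsection{Proof of Lemma~\ref{lem:eq}}

\begin{proof}
Let $\cP$ be the set of multilinear forms in $n$ pairs of variables $x_l=(x_{l,1},x_{l,2})$,
\[
P(x)=\sum_{k\in\{1,2\}^n}P_k\,x_{1,k_1}\cdots x_{n,k_n},\qquad P_k\in F_0 .
\]
Then $|\cP|=N$. For $P,P'\in\cP$, let $G_s$ be the probability that $P(x)=P'(x)$ when $x$ is uniform in $(F_s^2)^n$. It equals $1$ if $P=P'$ and is at most $n/Q_s$ otherwise. Fix $S\ge1$ with $n/Q_S\le1/N$. We will write $G_S$ in the form required in (a).

\emph{Step 1: telescoping.} Fix $s<S$ and $l\in[n]$, and write $Q=Q_s$. Draw $x_1,\dots,x_{l-1}$ uniformly from $F_{s+1}^2$ and $x_{l+1},\dots,x_n$ uniformly from $F_s^2$, and call this collection $x_{-l}$. Given $x_{-l}$, we have $P(x)=y_1x_{l,1}+y_2x_{l,2}$ for some $y_1,y_2\in F_{s+1}$. In a fixed basis of $F_{s+1}$ over $F_s$, the elements $y_1,y_2$ form the columns of a matrix $Y(P)\in F_s^{2\times2}$. Let $Y=Y(P)-Y(P')$.

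If $x_l$ is uniform in $F_s^2$, then $P(x)=P'(x)$ with probability $Q^{-\rank Y}$. If $x_l$ is uniform in $F_{s+1}^2$, the probability is $1$ when $Y=0$ and $Q^{-2}$ otherwise. These agree unless $\rank Y=1$, and the second minus the first equals
\[
(Q^{-1}-Q^{-2})\big(\one\{Y=0\}-\one\{\det Y=0\}\big).
\]
Enlarging the field of one pair at a time therefore gives
\begin{equation}\label{eq:telescope}
G_S=G_0+\sum_{s=0}^{S-1}(Q_s^{-1}-Q_s^{-2})\sum_{l=1}^n\E_{x_{-l}}\big[\one\{Y=0\}-\one\{\det Y=0\}\big].
\end{equation}

\emph{Step 2: from zero tests to parities.} For $v$ in a finite vector space over $\F_2$, we have $\one\{v=0\}=\E_\omega(-1)^{\omega(v)}$, where $\omega$ is a uniformly random $\F_2$-linear functional. Apply this to $v=P(x)-P'(x)$ in $G_0$, and to $v=Y$ and $v=\det Y$ in the remaining terms of \eqref{eq:telescope}. After all averages are expanded, $G_S$ is a finite sum of signs with positive weights that do not depend on $P,P'$. Each summand is a test $j$. Those from $G_0$ get level $0$, and the others get their level $s$.

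The sign of a test has the form $(-1)^{g(u+u')}$. Here $u\in\F_2^k$ lists the coordinates of $P(x)$ or of $Y(P)$ in an $\F_2$-basis, $u'$ does the same for $P'$, and $k\le4\log_2Q_{s(j)}$. The function $g:\F_2^k\to\F_2$ depends only on the test, and the minus sign in \eqref{eq:telescope} is absorbed into its constant term. It has degree at most two, because multiplication in $F_s$ is $\F_2$-bilinear. Hence, for some matrix $B$ depending only on $g$,
\[
g(u+u')=\langle Bu,u'\rangle+g(u)+g(u')+g(0).
\]
Set $\alpha_j(P)=(Bu,\,g(u),\,1)$ and $\beta_j(P')=(u',\,1,\,g(u')+g(0))$. This proves (a) and (d).

\emph{Step 3: counting.} The tests from $G_0$ have total weight $1$. The other tests of level $s$ have total weight at most $2n/Q_s\le q/(6Q_s)$, which proves (b). There are $q^{2n+1}\le q^{4n}$ tests from $G_0$, and at most $nQ_s^{4(n-1)}(Q_s^4+Q_s)\le2nQ_s^{4n}$ other tests of level $s$. Since $2^{\ell_j}\le4Q_s^4$, the sum in (c) is at most $12nQ_s^{4n+4}\le Q_s^{4n+5}\le Q_s^{9n}$.
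\end{proof}

\subsection{Proof of Lemma~\ref{lem:place}}

\begin{proof}
Let $\rho_i=Q_{s(i)}^{-10n/m}$. Then $\sum_i\rho_i^m\le\sum_sQ_s^{-n}<1$. Go through the items in order of nondecreasing level, and choose $v_i\in\B^m$ outside the closed balls of radius $\rho_{i'}$ around all earlier points $v_{i'}$. This is possible because the total volume of these balls is less than that of $\B^m$. The radii are nonincreasing in this order, so for all $i\ne i'$,
\[
\|v_i-v_{i'}\|^2>\max(\rho_i,\rho_{i'})^2\ge Q_{s(i)}^{-\tau}\ge3\lambda_{s(i)} .
\]
Set $\psi_i=(v_i,\|v_i\|^2,1)$ and $w_i(g)=(2v_i,-1,g-\|v_i\|^2)$. Then $w_i(g)\cdot\psi_{i'}=g-\|v_i-v_{i'}\|^2$. All claims follow, using $0<g\le3\lambda_{s(i)}\le1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:obs}}

We first record two facts that will also serve for Theorem~\ref{thm:unobs}.

\begin{lemma}\label{lem:gamma}
Let $q\ge4$. If positive weights $c_j$ satisfy Lemma~\ref{lem:eq}(b) and $\sum_jc_j\ge1$, then the constant in \eqref{eq:p} satisfies $q^{-\tau}/6\le\gamma\le1$.
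\end{lemma}

\begin{proof}
The upper bound is immediate. For the lower bound, note that $M_s\le4Q_s^\tau$, and that consecutive terms of the sequence $Q_s^{\tau-1}$ have ratio $Q_s^{\tau-1}\le q^{-1/2}\le1/2$. Therefore
\[
\gamma^{-1}\le4q^\tau+\frac{2q}3\sum_{s\ge0}Q_s^{\tau-1}\le4q^\tau+\frac43q^\tau\le6q^\tau.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:needle}
Consider a game with $N\ge4$ leader actions and laws $(\mu_{a'})_{a'\in\cA}$. Suppose that playing $a$ under $\mu_{a'}$ produces an observation with law
\[
\Lambda_a+\Delta\,G(a,a')\,(\delta_{o_1}-\delta_{o_0}).
\]
Here $0<\Delta\le1$, the $\Lambda_a$ are probability measures with a common mean reward, and $o_1,o_0$ are observations with rewards $5/14$ and $4/14$. Suppose also that $G(a,a)=1$ and $0\le G(a,a')\le1/N$ for $a\ne a'$. Then for every $T\le N/4$ and every algorithm, some $\mu_{a'}$ gives $\cR(T)\ge\Delta T/56$.
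\end{lemma}

\begin{proof}
Under $\mu_{a'}$, every action other than $a'$ is suboptimal by at least $\Delta(1-1/N)/14\ge\Delta/28$. Run the algorithm in a reference environment that answers $a$ with a draw from $\Lambda_a$. It plays at most $T$ distinct actions, so some $a'$ is played with probability at most $T/N$.

Couple this run with the run under $\mu_{a'}$, using the same internal randomness. While the histories agree and the action is not $a'$, the two observation laws are within total variation distance $1/N$. We can thus keep the histories equal except with probability $1/N$ per round. It follows that $a'$ is played under $\mu_{a'}$ with probability at most $2T/N\le1/2$. Hence $\cR(T)\ge\frac12\cdot\Delta T/28$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:obs}]
Consider Example~\ref{ex:obs}, in which Lemma~\ref{lem:place} applies by Lemma~\ref{lem:eq}(c). We have $\|2\phi\|^2\le4$. The last coordinate of $7\theta$ lies in $[4,5]$, so $\|7\theta\|^2\le6+6+25<49$. Thus all features and states lie in the unit ball.

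\emph{Best responses.} Fix an action $P$ and a state generated from $(j,\zeta,e,U)$ under $\mu_{P'}$, and let $s=s(j)$. By Lemma~\ref{lem:place},
\[
14\,\theta\cdot\phi(P,b)=
\begin{cases}
4+(U+3)\lambda_s&\text{if }b=(1,(j,\zeta))\text{ and $P$ offers }(j,\zeta),\\
4+(U+2)\lambda_s&\text{if }b=(2,(j,\zeta'))\text{ and $P$ offers }(j,\zeta'),\\
4+(U+1-e)\lambda_s&\text{if }b=\bot .
\end{cases}
\]
In every other case the value is nonnegative and strictly smaller than that of $\bot$. So all rewards lie in $[0,1]$, and the unique best response is the first available action in this list.

\emph{The law of the observation.} Condition on $j$, and let $\sigma=\langle\alpha_j(P),\beta_j(P')\rangle\in\{0,1\}$. By Lemma~\ref{lem:eq}(d), $P$ offers exactly half of the items $(j,\cdot)$, and
\[
\langle\alpha_j(P),\zeta'\rangle=\langle\alpha_j(P),\zeta\rangle+\sigma+e\pmod 2 .
\]
Each of the pairs $(\zeta,e)$ and $(\zeta',e)$ is uniform and independent of $U$. There are three kinds of response.
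\begin{enumerate}
\item For an offered item $(j,\zeta_0)$, the response is $(1,(j,\zeta_0))$ exactly when $\zeta=\zeta_0$. This has probability $2^{-\ell_j}$, and the reward then has law $L_s^3$.
\item For an offered item $(j,\zeta_0)$, the response is $(2,(j,\zeta_0))$ exactly when $\zeta'=\zeta_0$ and $e=1-\sigma$. This has probability $2^{-\ell_j-1}$, and the reward then has law $L_s^2$.
\item The response is $\bot$ exactly when $\langle\alpha_j(P),\zeta\rangle=0$ and $e=\sigma$. This has probability $1/4$, and the reward then has law $L_s^{1-\sigma}$.
\end{enumerate}
Only the reward law in the third case depends on $P'$. By \eqref{eq:dither}, it is
\[
L_s^{1-\sigma}=\tfrac12(L_s^0+L_s^1)+\tfrac12(-1)^\sigma\lambda_s\,(\delta_{5/14}-\delta_{4/14}).
\]

Let $\Lambda_P$ be the law of $(b,r)$ obtained by using $\frac12(L_s^0+L_s^1)$ in the third case and averaging over $j$. It is a probability measure that does not depend on $P'$. Its mean reward does not depend on $P$ either, because given $j$ the three kinds of response have total probabilities $1/2$, $1/4$ and $1/4$. Since $p_j\lambda_{s(j)}=\gamma c_j$, the true law of $(b,r)$ is
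\[
\Lambda_P+\frac\gamma8\,G(P,P')\,\big(\delta_{(\bot,5/14)}-\delta_{(\bot,4/14)}\big).
\]
Lemma~\ref{lem:gamma} applies because $\sum_jc_j\ge G(P,P)=1$. Together with Lemmas~\ref{lem:eq}(a) and~\ref{lem:needle}, it gives $\cR(T)\ge\gamma T/448\ge q^{-\tau}T/2688$ for some $\mu_{P'}$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:obs}}

\begin{proof}
Let $m=\lfloor(d-5)/2\rfloor$, and take $d$ large throughout.

(i) Let $q$ be the power of two in $(m^2/2,m^2]$, and let
\[
n=\Big\lfloor\frac{m\log_2(1/\eps)}{160\log_2m}\Big\rfloor .
\]
Since $2\le1/\eps\le d\le m^2$, we have $\sqrt m\le n\le m/80$, and hence $q\ge12n^2$. Moreover $q^{-20n/m}\ge\eps^{1/4}>3000\,\eps$, as $\eps\le10^{-5}$. Theorem~\ref{thm:obs} gives $\Tobs(d,\eps)\ge q^{2^n}/4\ge\exp(2^n)$, and $2^n\ge(1/\eps)^{cd/\log d}$.

(ii) Let $n=\lfloor m/80\rfloor$, and let $q$ be the power of two in $[\eps^{-2},2\eps^{-2})$. Then $q\ge d^2\ge12n^2$ and $q^{-20n/m}\ge q^{-1/4}\ge\sqrt\eps/2>3000\,\eps$. Thus $\Tobs(d,\eps)\ge q^{2^n}/4\ge(1/\eps)^{2^n}$.

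(iii) Let $n=\lfloor m/40\rfloor$, and let $q$ be the least power of two that is at least $12n(4T)^{2^{-n}}$. Then $T\le q^{2^n}/4$ and $q\le48nT^{2^{-n}}$. The regret is at least $q^{-1/2}T/3000\ge c\,d^{-1/2}\,T^{1-2^{-n-1}}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\begin{proof}
Take an $\eta$-net of $\B^d$ with at most $(3/\eta)^d$ points. Assign to each $a$ the set of net points within distance $\eta$ of $\phi(a,\cB)$. If $a$ and $a'$ are assigned the same set, then $\phi(a,\cB)$ and $\phi(a',\cB)$ are within Hausdorff distance $2\eta$. Hence $|\hb_\theta(a)-\hb_\theta(a')|\le2\eta$ for all $\theta\in\B^d$. Keeping one action for each set that occurs, we obtain $\cA_\eta\subseteq\cA$ with
\begin{equation}\label{eq:cover}
|\cA_\eta|\le2^{(3/\eta)^d},\qquad \max_{a\in\cA_\eta}\hb_\mu(a)\ge\sup_{a\in\cA}\hb_\mu(a)-2\eta\quad\text{for every }\mu .
\end{equation}
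A $K$-armed stochastic bandit with means in $[0,1]$ and $\bO(1)$-sub-Gaussian noise admits regret $C\sqrt{KT}$ \citep[Chapter~9]{lattimore2020b}. Running such an algorithm on $\cA_\eta$ proves the regret bound. The choice $\eta=\eps/4$ gives the sample complexity.
\end{proof}

\section{Proofs in Section~\ref{sec:unobs}}\label{app:unobs}

\subsection{Proof of Theorem~\ref{thm:unobs}}

\begin{proof}
Keep the parameters \eqref{eq:params} and the fields $F_s$. Let $\cP$ now be the set of polynomials over $F_0$ in $n$ variables, of degree less than $n$ in each variable. It has $N=q^{n^n}$ elements. Let $G_s=G_s(P,P')$ be the probability that $P(x)=P'(x)$ for $x$ uniform in $F_s^n$. Fix $S\ge1$ with $n^2/Q_S\le1/N$. Then $G_S=1$ if $P=P'$, and $0\le G_S\le1/N$ otherwise.

\emph{Items.} A \emph{base item} is a pair $(x,y)\in F_0^n\times F_0$. It has level $0$, and $P$ offers it if $P(x)=y$. A \emph{correction item} of level $s<S$ is a tuple $(s,l,x_{-l},f,\omega)$ in which
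\[
l\in[n],\quad x_{-l}\in F_{s+1}^{l-1}\times F_s^{n-l},\quad f\in F_{s+1}[X],\ \deg f<n,\quad \omega\in\{-nQ_s+1,\dots,nQ_s\}.
\]
Let $P_{x_{-l}}$ be the univariate polynomial obtained by substituting $x_{-l}$ for all variables of $P$ except the $l$-th. Put
\[
D=\Pp_{t\in F_{s+1}}\big(P_{x_{-l}}(t)=f(t)\big)-\Pp_{t\in F_s}\big(P_{x_{-l}}(t)=f(t)\big),
\]
with $t$ uniform in both terms. We say that $P$ offers the item if $\omega\le Q_s^2D$.

If $P_{x_{-l}}=f$, then $D=0$. Otherwise both probabilities lie in $[0,n/Q_s]$. In either case $Q_s^2D$ is an integer of absolute value at most $nQ_s$. For uniform $\omega$, the item is therefore offered with probability
\begin{equation}\label{eq:offer}
\frac12+\frac{Q_s}{2n}D .
\end{equation}
There are $q^{n+1}$ base items and at most $2n^2Q_s^{4n-1}\le Q_s^{4n}$ correction items of level $s$. So Lemma~\ref{lem:place} applies to the set $\cI$ of all items.

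\emph{The game.} Let $\cA=\cP$ and $\cB=\{\bot\}\cup\cI$. Put $\phi(P,\bot)=\frac12(0,1)$. Put $\phi(P,i)=\frac12(\psi_i,1)$ if $P$ offers $i$, and $\phi(P,i)=0$ otherwise.

Let $\cJ=\{*,0,\dots,S-1\}$. The index $*$ has level $0$ and weight $c_*=1$. The index $s$ has level $s$ and weight $c_s=2n^2/Q_s\le q/(6Q_s)$. Define $p_j$ and $\gamma$ by \eqref{eq:p}, and note that Lemma~\ref{lem:gamma} applies.

To generate $\mu_{P'}$, draw $j$ with probability $p_j$. If $j=*$, let $i$ be the base item $(x,P'(x))$ with $x$ uniform. If $j=s$, let $i$ be the correction item $(s,l,x_{-l},P'_{x_{-l}},\omega)$, drawing first $l$, then $x_{-l}$, then $\omega$ uniformly. With $U$ uniform on $\{0,\dots,M_{s(j)}-1\}$ and independent of $i$ given $j$, set
\[
\theta=\tfrac17\big(w_i(\lambda_{s(j)}),\ 4+U\lambda_{s(j)}\big).
\]
Let $\Theta$ be the set of all such states. As before, features and states lie in the unit ball and rewards lie in $[0,1]$. The best response is $i$ if $P$ offers it, and $\bot$ otherwise. The corresponding reward laws are $L^1_{s(j)}$ and $L^0_{s(j)}$.

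\emph{The law of the reward.} Given $j=*$, the item is offered with probability $G_0$. Given $j=s$, the conditional means $\E[D\mid l]$ telescope over $l\in[n]$ to $G_{s+1}-G_s$. By \eqref{eq:offer}, the item is then offered with probability $\frac12+(G_{s+1}-G_s)/c_s$. Let
\[
\Lambda=p_*L_0^0+\sum_{s<S}\frac{p_s}2\,(L_s^0+L_s^1),
\]
a probability measure that depends on neither $P$ nor $P'$. By \eqref{eq:dither} and $p_j\lambda_{s(j)}=\gamma c_j$, the reward has law
\[
\Lambda+\gamma\Big(G_0+\sum_{s<S}(G_{s+1}-G_s)\Big)(\delta_{5/14}-\delta_{4/14})=\Lambda+\gamma\,G_S\,(\delta_{5/14}-\delta_{4/14}).
\]
Lemmas~\ref{lem:gamma} and~\ref{lem:needle} give $\cR(T)\ge\gamma T/56\ge q^{-\tau}T/336$ for some $\mu_{P'}$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:unobs}}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:upper}. The parameters in parts (i) and (ii) of the proof of Corollary~\ref{cor:obs} satisfy $q\ge12n^2$, so Theorem~\ref{thm:unobs} applies to them and gives $\Tun(d,\eps)\ge q^{n^n}/4$. In part (i) this is at least $\exp(n^n)$, and $n\ge\sqrt m$ implies $n\log n\ge cd\log(1/\eps)$. In part (ii) it is at least $(1/\eps)^{n^n}$, with $n=\lfloor m/80\rfloor$.
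\end{proof}

\section{Proofs in Section~\ref{sec:diffuse}}\label{app:diffuse}

\subsection{Proof of Proposition~\ref{prop:diffuse}}

\begin{proof}
Let $\eta=\eps/16$, and take $\cA_\eta$ from \eqref{eq:cover}. In this proof, inner products are those of $L^2(\nu)$. Write $f_a(\theta)=\hb_\theta(a)$ and $u=d\mu/d\nu$, so that $\hb_\mu(a)=\langle f_a,u\rangle$. Set
\[
\rho=\frac{\eps}{16\kappa},\qquad K=(3/\rho)^d,\qquad\lambda=\rho^2/K .
\]
Partition $\Theta$ into at most $K$ Borel cells, each contained in a ball of radius $\rho$, and let $E$ be the span of their indicators. Every $f_a$ is $1$-Lipschitz, so it lies within distance $\rho$ of $E$.

\emph{The design.} For a distribution $\pi$ on $\cA_\eta$, let $\Sigma=\sum_a\pi(a)f_a\otimes f_a$ and $V=\lambda I+\Sigma$. Choose $\pi$ to maximize $\log\det V$, computed on the finite-dimensional span of $\{f_a:a\in\cA_\eta\}$. The derivative in the direction $\delta_a-\pi$ is nonpositive, which gives $\langle f_a,V^{-1}f_a\rangle\le\tr(V^{-1}\Sigma)$ for every $a\in\cA_\eta$.

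Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $\Sigma$. The compression of $\Sigma$ to $E^\perp$ has trace at most $\rho^2$. By Ky Fan's maximum principle, $\sum_{k>\dim E}\sigma_k\le\rho^2$. Hence
\begin{equation}\label{eq:leverage}
\langle f_a,V^{-1}f_a\rangle\le\sum_k\frac{\sigma_k}{\sigma_k+\lambda}\le K+\frac{\rho^2}\lambda=2K .
\end{equation}

\emph{The estimates.} In the first $T_0$ rounds, draw $a_t$ independently from $\pi$. For $a\in\cA_\eta$, let
\[
\widehat h(a)=\frac1{T_0}\sum_{t=1}^{T_0}r_t\,\langle f_a,V^{-1}f_{a_t}\rangle .
\]
Its mean is $\langle f_a,V^{-1}\Sigma u\rangle=\hb_\mu(a)-\lambda\langle f_a,V^{-1}u\rangle$. By Cauchy--Schwarz and \eqref{eq:leverage}, the bias is at most
\[
\lambda\cdot\sqrt{2K}\cdot\frac{\kappa}{\sqrt\lambda}=\sqrt2\,\kappa\rho\le\frac\eps8 .
\]
Also $|\langle f_a,V^{-1}f_{a_t}\rangle|\le2K$, so the centered summands are independent and $CK$-sub-Gaussian. The maximal inequality for sub-Gaussian variables gives
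\[
\E\max_{a\in\cA_\eta}\big|\widehat h(a)-\E\widehat h(a)\big|\le CK\sqrt{\log(2|\cA_\eta|)/T_0}.
\]
This is at most $\eps/8$ for some $T_0\le C\eps^{-2}(48\kappa/\eps)^{2d}(48/\eps)^d$.

\emph{The regret.} After round $T_0$, play a maximizer of $\widehat h$. Its expected suboptimality is at most $2\eta+2(\eps/8+\eps/8)=5\eps/8$. Thus $\cR(T)\le T_0+5\eps T/8\le\eps T$ whenever $T\ge3T_0/\eps$, and $3T_0/\eps\le(C\kappa/\eps)^{3d+3}$.
\end{proof}

\end{document}
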